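\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ro}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ind}{ind}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}

\title[Exact recovery of masks from one observation]{One observation of ambient noise determines polygonal and rough time-frequency masks for Hermite-type windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

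\begin{document}

\begin{abstract}
We ask how much of a binary time-frequency mask is encoded in a single realization of filtered white noise. For signals on the line, and windows that are finite combinations of Hermite functions, one exact observation determines the mask completely, provided that its boundary is Lipschitz and consists of finitely many straight or nowhere analytic arcs. The input, its variance and the window may all be unknown. For the Gaussian window and a compact family of simple $N$-gons, an observation error $\tau$ causes an estimation error $\mathcal{O}(\tau^{1/2-\varepsilon})$, and the exponent $1/2$ is optimal. In every dimension, again for Hermite-type windows, one observation determines the polynomial hull of a mask from a given finite-dimensional family. For any fixed Schwartz window and noise level, one observation almost surely distinguishes a given mask from a given mask contained in its interior.
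\end{abstract}

\maketitle

\section{Introduction}
A time-frequency filter discards part of the short-time Fourier transform of a signal. Let $g\in\Sc(\R^d)$ be a \emph{window} with $\|g\|_2=1$, and write
\[
\pi(z)g(t)=e^{2\pi i\xi\cdot t}g(t-x),\qquad V_gf(z)=\langle f,\pi(z)g\rangle,\qquad z=(x,\xi)\in\R^{2d}.
\]
The filter with \emph{binary mask} $\Omega\subset\R^{2d}$ is Daubechies' localization operator \cite{Dau}
\begin{equation}\label{eq_filter}
H^g_\Omega f=\int_\Omega V_gf(z)\,\pi(z)g\ud z .
\end{equation}
Such filters are a basic model in acoustics \cite{WB}.

Romero and Speckbacher \cite{RS} studied how to learn $\Omega$ from the responses of the filter to ambient noise, when neither the noise level nor the window is known. For masks whose measure dominates their perimeter, they proved that about $\log|\Omega|$ observations locate $\Omega$ up to a boundary layer of fixed width. They also argued, heuristically, that this accuracy is the best possible, because the filter smooths out the details of $\partial\Omega$.

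Two questions remain. How many observations are really needed? And is the boundary layer really lost? We answer both for $d=1$, for windows that are finite combinations of Hermite functions, and for a class of masks that contains all polygons and all Lipschitz domains with nowhere analytic boundary: \emph{one observation is enough, and nothing is lost}. The boundary is encoded in the tail of the Hermite expansion of the output. For simple polygons and the Gaussian window, the conclusion survives measurement errors, at a polynomial rate whose optimal exponent we determine. Weaker forms of the phenomenon hold in every dimension and for every Schwartz window.

\section{Results}
\subsection{Exact recovery with unknown noise level and window}
\subsubsection*{Setup} A \emph{mask} is a non-empty compact set that is the closure of its interior. We identify $(x,\xi)\in\R^{2d}$ with $x-i\xi\in\C^d$. Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, and let $\G$ be the class of \emph{Hermite-type windows}: the products of $\varphi$ and a polynomial that have unit norm. This class is dense among normalized Schwartz windows, and contains, up to normalization, the windows used in the experiments of \cite{RS}. In Sections 2.1 and 2.2 we take $d=1$.

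\subsubsection*{Ambient noise model} As in \cite{RS}, $\No$ is complex Gaussian white noise with unknown variance $\sigma^2>0$. We isolate the properties that matter. Call $f\in\Sc'(\R)$ \emph{broadband} if
\[
\|f\|_*:=\sup_{z\in\R^2}\,(1+|z|)^{-1/2}|V_\varphi f(z)|<\infty
\]
and there is no open cone in which $V_\varphi f(z)\to0$ as $|z|\to\infty$. White noise is almost surely broadband (Lemma \ref{lem_broad}).

\subsubsection*{Data and goal} We observe a single signal $Y=H^g_\Omega\No$. The input $\No$ and the window $g\in\G$ are unknown. We want to find $\Omega$ exactly.

\subsubsection*{Assumptions} An arc is \emph{rough} if it has no real-analytic subarc; it may well be $C^\infty$. A mask is \emph{admissible} if it is locally the region on one side of a Lipschitz graph, and its boundary is a finite union of closed arcs, meeting only at endpoints, each of which is a line segment or is rough. Several components and holes are allowed, and there is no largeness condition.

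\subsubsection*{Proposed estimator} With $h_j$ the Hermite functions, we form the series
\begin{equation}\label{eq_series}
\Ca(\zeta)=2i\sum_{j\geq0}\sqrt{j!/\pi^j}\,\langle h_j,Y\rangle\,\zeta^{-j-1},
\end{equation}
which converges for large $|\zeta|$, and study its analytic continuation. For a polygonal mask the procedure is explicit. The vertices are the branch points of $\Ca$. The increment of $\Ca$ around a vertex is an entire function, whose directions of fastest growth are the normals to the two adjacent edges. In general, we let $\widehat\Omega$ be the admissible mask that produces $Y$ from some broadband input and some window in $\G$. The main result says that there is only one.

\subsubsection*{Performance guarantees}
\begin{theorem}[Exact recovery]\label{thm_exact}
Let $\Omega,\Omega'\subset\R^2$ be admissible masks, $g,g'\in\G$, and let $f,f'$ be broadband. If $H^g_\Omega f=H^{g'}_{\Omega'}f'$, then $\Omega=\Omega'$. If, in addition, $\partial\Omega$ contains a rough arc, then $f'=f$ and $g'=cg$ with $|c|=1$.

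In particular, for every $\sigma>0$, almost every realization of $\No$ has the following property: the observation $H^g_\Omega\No$ yields $\widehat\Omega=\Omega$, simultaneously for all admissible $\Omega$ and all $g\in\G$.
\end{theorem}

We make three comments.

\noindent$\bullet$ Neither the number of observations nor the accuracy depends on the size of $\Omega$.

\noindent$\bullet$ The statement is simultaneous in $\Omega$, so the mask may depend on the noise that it filters, as happens in an adaptive device.

\noindent$\bullet$ Gaussianity and whiteness are used only to ensure that the input is broadband.

\subsection{Inexact observations}
Analytic continuation suggests a logarithmic modulus of stability. For polygons the truth is much better. By an \emph{$N$-gon} we mean the region bounded by a simple closed polygonal line with $N$ vertices, none with angle $\pi$. We topologize $N$-gons through their counterclockwise lists of vertices in $\C^N$.

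\begin{theorem}[Square-root law]\label{thm_stable}
Let $\Omega$ be an $N$-gon and $0<\varepsilon<1/2$. Let $f$ be broadband, and assume that $V_\varphi f$ does not vanish at any vertex of $\Omega$.

{\rm(i)} Let $\mathcal P$ be a compact family of $N$-gons containing $\Omega$, and $M_0>0$. There is a constant $C=C(\mathcal P,\Omega,f,M_0,\varepsilon)$ such that
\[
|\Omega\triangle\Omega'|\leq C\,\big\|H^\varphi_\Omega f-H^\varphi_{\Omega'}f'\big\|_2^{1/2-\varepsilon}
\qquad\text{whenever }\Omega'\in\mathcal P,\ \|f'\|_*\leq M_0 .
\]

{\rm(ii)} The exponent $1/2$ is optimal. For small $\delta>0$, let $\Omega_\delta=\Omega+(\delta,0)$, so that $|\Omega\triangle\Omega_\delta|\asymp\delta$. There are inputs $f_\delta$ with $\|f-f_\delta\|_2\to0$ as $\delta\to0$, and
$\|H^\varphi_\Omega f-H^\varphi_{\Omega_\delta}f_\delta\|_2\leq\delta^{2-\varepsilon}$.
\end{theorem}

White noise satisfies the hypotheses almost surely. Suppose that $H^\varphi_\Omega\No$ is observed with an arbitrary error of $L^2$-norm at most $\tau$. Among the pairs $(\Omega',f')$ with $\Omega'\in\mathcal P$ that fit the data to within $\tau$, choose one that minimizes $\|f'\|_*$ up to a factor $2$. By (i), its mask has error $\mathcal O(\tau^{1/2-\varepsilon})$, with an almost surely finite random constant. This estimator does not use $\sigma$.

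\subsection{Higher dimensions and general windows}
Let now $d\geq1$. The \emph{polynomial hull} of $\Omega\subset\C^d$ is
\[
\Omega^*=\{w\in\C^d:\ |q(w)|\leq\max_\Omega|q|\text{ for all holomorphic polynomials }q\}.
\]
If $\Omega$ is convex, then $\Omega^*=\Omega$. If $d=1$, then $\Omega^*$ is $\Omega$ with its holes filled.

A family of masks is \emph{finite-dimensional} if it is a countable union of subfamilies, each of which can be covered, for some $C$ and all small $\epsilon$, by $\epsilon^{-C}$ balls of radius $\epsilon$ in the metric $|\Omega\triangle\Omega'|$. Every countable family qualifies. So does the family of all semialgebraic masks, by the entropy bound for Vapnik--Chervonenkis classes \cite{Du}.

\begin{theorem}\label{thm_hull}
Let $\mathfrak M$ be a finite-dimensional family of masks in $\R^{2d}$. There is an estimator, depending only on $\mathfrak M$, that almost surely returns $\Omega^*$ from one observation $H^g_\Omega\No$, for each $\Omega\in\mathfrak M$, $g\in\G$ and $\sigma>0$.

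In particular, any two masks with different polynomial hulls produce mutually singular output laws, whatever their windows in $\G$ and their noise levels.
\end{theorem}

The next result shows that the boundary layer is visible for every window.

\begin{theorem}\label{thm_general}
Fix $\sigma>0$, a normalized window $g\in\Sc(\R^d)$, and masks $\Omega,\Omega'$. The laws of $H^g_\Omega\No$ and $H^g_{\Omega'}\No$ are mutually singular in each of the following cases:

{\rm(i)} $\Omega'$ is contained in the interior of $\Omega$;

{\rm(ii)} $\Omega$ and $\Omega'$ have different convex hulls, and $V_gg$ decays faster than every exponential.
\end{theorem}

\subsection{Estimation limits}
Theorem \ref{thm_exact} does not extend to all Lipschitz masks, and in Theorem \ref{thm_hull} the hull cannot be replaced by the mask.

\begin{prop}\label{prop_disk}
Let $d=1$, $\Omega=\{|z|\leq R\}$ and $\Omega'=\{r\leq|z|\leq R\}$, where $0<r<R$. Then $H^\varphi_\Omega\No$ and $H^\varphi_{\Omega'}\No$ have equivalent laws, so no finite number of observations tells the two masks apart with certainty. Moreover, for each broadband $f$ there is a broadband $f'$ with $H^\varphi_{\Omega'}f=H^\varphi_\Omega f'$.
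\end{prop}

\subsection{Related literature and technical overview}
The closest result is \cite{RS}. Halvdansson \cite{Ha} extended its estimator to non-binary masks, and also recovered masks from chosen inputs or spectral data. Recovery from eigenfunctions was studied in \cite{AD,AGR}. Ramos \cite{Ra} treats it as a free boundary problem, following Cherednichenko's work on inverse potential theory; that approach also passes to a primitive of the Gaussian-weighted density, as we do in \eqref{eq_green}. In operator sampling \cite{PW} the input is designed and known. We know of no earlier result on exact recovery of a mask from the response to an unknown random input.

Through the Bargmann transform, the output becomes the exterior potential of a source carried by $\Omega$. That corners and non-analytic boundaries of a source must radiate is a familiar principle \cite{Bl,CV,SS}. Its planar form goes back to the theory of Schwarz functions \cite{Sa} and to the recovery of polygons from complex moments \cite{Dav,MVKW}. H\"older stability from moments of a shade function is studied in \cite{Pu}. Our source has an unknown density, which may vanish, and it has singular boundary layers whose order depends on the unknown window. Two ingredients handle this: a nonlinear Volterra equation on rough arcs, and the growth of the monodromy at the endpoints of edges.

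Theorem \ref{thm_stable} rests on a Rellich--Pohozaev identity for the difference of the two inputs. Theorem \ref{thm_hull} uses the Le Cam--Birg\'e method of testing between nets \cite{Bi}. The iteration in Theorem \ref{thm_general}(ii) is in the spirit of linear independence proofs for rapidly decaying windows \cite{BS}.

Our results do not supersede the estimator of \cite{RS}, which is simple, works for all Schwartz windows, and has constants independent of the mask. We prove no stability for rough masks, and the constant in Theorem \ref{thm_stable} is not effective. We also leave open whether a single estimator recovers all planar masks without holes, including those with curved analytic boundary.

\subsection{Organization} Section \ref{sec_pre} collects standard tools. Section \ref{sec_barg} translates the filter into complex analysis, and Section \ref{sec_main} contains the proofs of the main results.

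\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
Inner products are linear in the first variable. Area and arc length are denoted by $\mathrm dA$ and $\mathrm ds$, the outer unit normal is the complex number $\nu$, and $\gamma(w)=e^{-\pi|w|^2}$. The constants $c,C>0$ may change from line to line.

\subsection{The Fock space}
Let $\Fo$ be the space of entire functions in $L^2(\C^d,\gamma\ud A)$. Its reproducing kernel is $e^{\pi z\cdot\bar w}$. The Bargmann transform $\Ba:L^2(\R^d)\to\Fo$ is unitary, extends to $\Sc'$, and maps Hermite functions to normalized monomials \cite{Gr}. We write $F=\Ba f$ and $G=\Ba g$. Then $|V_\varphi f|=|F|\gamma^{1/2}$ and, up to a unimodular constant,
\begin{equation}\label{eq_shift}
\Ba(\pi(w)g)(z)=G(z-w)\,e^{\pi z\cdot\bar w}\,\gamma(w)^{1/2}.
\end{equation}

Let $d=1$ and $\|f\|_*\leq1$. By Cauchy's estimate on the circle $\pi|w|^2=m$, the $m$-th Hermite coefficient of $f$ is $\mathcal O(\sqrt{1+m})$. Hence the Taylor polynomial $F^{[k]}$ of degree $k\geq1$ satisfies
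\begin{equation}\label{eq_taylor}
\|F^{[k]}\|_\Fo\leq Ck,\qquad |F-F^{[k]}|\leq C^k/\sqrt{k!}\quad\text{on a fixed compact set}.
\end{equation}
On polynomials of degree at most $k$, differentiation and multiplication by $w$ have norm $\mathcal O(\sqrt k)$ in $\Fo$. For fixed $b$, the map $F\mapsto(F-F(b))/(w-b)$ is bounded on $\Fo$.

\subsection{Holomorphic functions on a polygon}
Let $\Omega$ be an $N$-gon and $p$ a polynomial of degree at most $k$. Markov's inequality on segments gives $\max_\Omega|p'|\leq Ck^2\max_\Omega|p|$. Thus $|p|\geq\frac12\max_\Omega|p|$ on a subset of $\Omega$ of area $ck^{-4}$. Iterating Markov's inequality in the Taylor series, we get
\begin{equation}\label{eq_markov}
|p(w)|+k^{-2}|p'(w)|\leq Ck^2\|p\|_{L^2(\Omega)}\qquad\text{if }\operatorname{dist}(w,\Omega)\leq k^{-2}.
\end{equation}
Carleman's inequality \cite{Ca} states that, for $\phi$ holomorphic near $\Omega$,
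\begin{equation}\label{eq_carleman}
\|\phi\|_{L^4(\Omega)}\leq C\|\phi\|_{L^2(\partial\Omega)}.
\end{equation}
By Runge's theorem, such a $\phi$ is a uniform limit of polynomials on $\Omega$. By Walsh's theorem \cite{Wa}, if $b$ is an interior point of $\Omega$, every continuous function on $\partial\Omega$ is a uniform limit of polynomials in $w$ and $(w-b)^{-1}$.

\subsection{Gaussian measures and operators}\label{sec_gauss}
Let $A,B\geq0$ be Hilbert--Schmidt operators. By the Feldman--H\'ajek theorem \cite[Chapter 2]{DZ}, the laws of $A\No$ and $B\No$ are either mutually singular or equivalent. They are equivalent exactly when $A$ and $B$ have the same range and $A^2-B^2=ASA$ for a Hilbert--Schmidt operator $S$. By Douglas' lemma \cite{Do}, equality of the ranges gives $A=UB$ with $U$ bounded, and $cB^2\leq A^2\leq CB^2$. Since the square root is operator monotone, $cB\leq A\leq CB$. Douglas' lemma also shows that $0\leq X\leq CA$ implies $X^{1/2}=UA^{1/2}$ with $U$ bounded.

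We also use Weyl's inequality \cite{Si}: for a compact operator, the product of the $m$ largest singular values dominates the product of the moduli of the $m$ largest eigenvalues.

\section{Time-frequency filters and Cauchy transforms}\label{sec_barg}
\subsection{White noise is broadband}
\begin{lemma}\label{lem_broad}
For $d=1$, white noise is almost surely broadband.
\end{lemma}
\begin{proof}
Each $V_\varphi\No(z)$ is complex Gaussian with variance $\sigma^2$. Hence $\int|V_\varphi\No|^6(1+|z|)^{-3}\ud z$ has finite expectation. The sub-mean value inequality $|V_\varphi f(z)|^6\leq C\int_{B_1(z)}|V_\varphi f|^6$ then gives $\|\No\|_*<\infty$ almost surely. For a fixed direction $\eta$ and every $\epsilon>0$,
\[
\mathbb P\big(V_\varphi\No(j\eta)\to0\text{ as }j\to\infty\big)\leq\liminf_j\mathbb P\big(|V_\varphi\No(j\eta)|<\epsilon\big)\leq\epsilon^2/\sigma^2 .
\]
Apply this to a countable dense set of directions.
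\end{proof}

\subsection{The output as a moment functional}
Let $g\in\G$, so that $G$ is a polynomial of some degree $n$. Put $G^*(u)=\overline{G(\bar u)}$. Expanding $G(z-w)$ in \eqref{eq_shift} in powers of $z$, we find that $V_gf(w)$ equals $\gamma(w)^{1/2}DF(w)$, up to a unimodular factor independent of $f$, where
\begin{equation}\label{eq_D}
DF(w)=\sum_{|\kappa|\leq n}b_\kappa(\bar w)\,\partial^\kappa F(w),\qquad b_\kappa(u)=\frac{(\partial^\kappa G^*)(-u)}{\kappa!\,\pi^{|\kappa|}} .
\end{equation}
Therefore, for every polynomial $p$,
\begin{equation}\label{eq_Lambda}
\Lambda(p):=\langle\Ba^{-1}p,H^g_\Omega f\rangle=\int_\Omega Dp\;\overline{DF}\,\gamma\ud A .
\end{equation}

\subsection{The Cauchy transform}
Let $d=1$, let $\Omega$ be admissible, and let $\|f\|_*<\infty$. Define entire functions on $\C^2$ by
\[
A(w,u)=\int_\C G(z-w)e^{\pi zu}\,\overline{F(z)}\gamma(z)\ud A(z),\qquad
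\Phi_k(w,u)=\int_0^ub_k(v)e^{-\pi wv}A(w,v)\ud v .
\]
Then $A(w,\bar w)=\overline{DF(w)}$. The function $A$ is a polynomial in $w$, and its coefficient of $w^n$ is a non-zero multiple of $\overline{F(\bar u)}$. As $b_n$ is a non-zero constant, $\Phi_n\not\equiv0$ if $f\neq0$. Green's formula turns \eqref{eq_Lambda} into
\begin{equation}\label{eq_green}
2i\,\Lambda(p)=\sum_{k=0}^n\int_{\partial\Omega}p^{(k)}(w)\,\Phi_k(w,\bar w)\ud w .
\end{equation}
For an oriented arc, or a union of such arcs, $\Gamma$, let
\begin{equation}\label{eq_cauchy}
\Ca_\Gamma(\zeta)=\sum_{k=0}^nk!\int_\Gamma\frac{\Phi_k(w,\bar w)}{(\zeta-w)^{k+1}}\ud w,\qquad\zeta\notin\Gamma .
\end{equation}
Expanding $p(w)=(\zeta-w)^{-1}$ in powers of $w$, we see that $\Ca_{\partial\Omega}$ equals the series \eqref{eq_series} for large $\zeta$. Thus it is determined by the output.

An \emph{edge} of $\Omega$ is a maximal line segment in $\partial\Omega$. On an edge $e$ running from $a$ to $b$, we have $\bar w=S_e(w)$ for an affine function $S_e$. Define the entire function
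\[
\psi_e(w)=\sum_{k=0}^n\Big(-\frac{\mathrm d}{\mathrm dw}\Big)^k\big[\Phi_k(w,S_e(w))\big].
\]
Integration by parts gives
\begin{equation}\label{eq_log}
\Ca_e(\zeta)=\psi_e(\zeta)\log\frac{\zeta-a}{\zeta-b}+m_e(\zeta),
\end{equation}
where $m_e$ is meromorphic on $\C$ with poles only at $a$ and $b$. Hence $\sum_e\Ca_e$ continues analytically along every path that avoids the endpoints of the edges. A small positive loop around a point $a$ increases it by $2\pi iM_a$, where
\[
M_a=\sum_{e\text{ starts at }a}\psi_e-\sum_{e\text{ ends at }a}\psi_e .
\]

\section{Proof of the main results}\label{sec_main}
\subsection{Proof strategy}
The proof of Theorem \ref{thm_exact} has three parts.

\noindent$\bullet$ A rough arc is a natural boundary for its Cauchy transform (Lemma \ref{lem_rough}).

\noindent$\bullet$ The growth of $M_a$ reveals the edges with endpoint $a$ (Lemma \ref{lem_edge}).

\noindent$\bullet$ If two outputs agree, a topological argument shows that the contributions of all rough arcs cancel, including those that bound holes. Only the edges then remain to be compared.

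Lemma \ref{lem_edge} also reduces Theorem \ref{thm_stable} to a local estimate. Theorems \ref{thm_hull} and \ref{thm_general} are proved independently.

\subsection{Rough arcs}
\begin{lemma}\label{lem_rough}
Let $\Gamma$ be a Lipschitz graph that divides an open rectangle $U$ into two domains $U^+$ and $U^-$. Let $\Phi_0,\dots,\Phi_n$ be any entire functions on $\C^2$, not all zero, with $\Phi_k(w,0)=0$, and define $\Ca_\Gamma$ by \eqref{eq_cauchy}. If $\Ca_\Gamma|_{U^-}$ extends holomorphically to $U$, then $\Gamma$ contains an analytic arc.
\end{lemma}
\begin{proof}
We may assume that $\Phi_n\not\equiv0$. Then $\partial_u\Phi_n(w,\bar w)$ is a non-zero real-analytic function. Suppose that it vanishes on $\Gamma$. Then some derivative of its real or imaginary part vanishes on $\Gamma$ and has non-zero gradient at a point of $\Gamma$, and the implicit function theorem gives an analytic subarc. So we may assume that $\partial_u\Phi_n(w_0,\bar w_0)\neq0$ for some $w_0\in\Gamma$. Below we shrink $U$ around $w_0$, keeping its proportions fixed.

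Let $\mathcal A$ be the space of continuous functions on $\overline{U^+}$ that are holomorphic in $U^+$. The operator $I\phi(w)=\int_{w_0}^w\phi(v)\ud v$ acts on $\mathcal A$ and on $C(\overline\Gamma)$, commutes with restriction to $\Gamma$, and has norm $\mathcal O(\operatorname{diam}U)$. On $\Gamma$, put
\[
\psi=\sum_{k=0}^n(-I)^{n-k}\big[\Phi_k(w,\bar w)\big].
\]
This function is Lipschitz. Integration by parts shows that $\Ca_\Gamma$ differs from
\[
\Big(-\frac{\mathrm d}{\mathrm d\zeta}\Big)^n\int_\Gamma\frac{\psi(w)}{\zeta-w}\ud w
\]
by a function holomorphic in $U$. Hence the Cauchy integral of $\psi$, restricted to $U^-$, extends holomorphically to $U$. This integral has continuous boundary values on both sides of $\Gamma$, with jump $\pm2\pi i\psi$, as one sees by applying the Cauchy--Pompeiu formula to a Lipschitz extension of $\psi$. After shrinking $U$, we conclude that $\psi=h|_\Gamma$ for some $h\in\mathcal A$. Note that $h(w_0)=\Phi_n(w_0,\bar w_0)$.

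Let $\Psi(w,\cdot)$ be the local inverse of $\Phi_n(w,\cdot)$ near $\bar w_0$, and consider the map
\[
S\longmapsto\Psi\Big(w,\ h-\sum_{k<n}(-I)^{n-k}\big[\Phi_k(w,S)\big]\Big).
\]
Fix a small $\rho>0$. If $U$ is small enough, this map is a contraction of the ball $\|S-\bar w_0\|_\infty\leq\rho$ into itself, both in $\mathcal A$ and in $C(\overline\Gamma)$. In the second space its fixed point is $\bar w$. So the fixed point $S\in\mathcal A$ satisfies $S(w)=\bar w$ on $\Gamma$.

Let $\chi$ map the upper half-plane conformally onto $U^+$. It extends continuously to the boundary, and maps some real interval $J$ injectively into $\Gamma$. The function $\overline{S(\chi(\bar z))}$ is holomorphic in the lower half-plane and equals $\chi$ on $J$. Hence $\chi$ continues analytically across $J$, and $\chi(J)$ contains an analytic arc.
\end{proof}

\subsection{Edges}
For an entire function $M$ and $|\eta|=1$, let
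\[
\ind M(\eta)=\limsup_{\zeta\to\infty,\ \zeta/|\zeta|\to\eta}|\zeta|^{-2}\log|M(\zeta)| .
\]
\begin{lemma}\label{lem_edge}
Let $\Omega$ be admissible, $g\in\G$ and $\|f\|_*<\infty$. If $\ind M_a(\eta)\geq3\pi/2$, then $a$ is an endpoint of an edge of $\Omega$ perpendicular to $\eta$. If $f$ is broadband, the converse also holds.
\end{lemma}
\begin{proof}
At most two edges have the endpoint $a$, and they are not parallel. It therefore suffices to prove, for an edge $e$, that $\ind\psi_e(\eta)<3\pi/2$ if $\eta\not\perp e$, and that $\ind\psi_e(\eta)\geq3\pi/2$ if $\eta\perp e$ and $f$ is broadband.

Write $S=S_e(\zeta)=\omega\zeta+\omega_0$. Then $|\omega|=1$, the point $\bar S$ is the mirror image of $\zeta$ in the line of $e$, and $\eta\perp e$ if and only if $\omega\eta^2=-1$. By definition, $\psi_e(\zeta)=\int m_\zeta\bar F\gamma\ud A$, where
\[
m_\zeta(z)=\sum_{k=0}^n(-\partial_\zeta)^k\Big[G(z-\zeta)\int_0^{S_e(\zeta)}b_k(v)e^{\pi(z-\zeta)v}\ud v\Big].
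\]
Put $E(\zeta)=\exp\big(\frac\pi2|S|^2-\pi\re(\zeta S)\big)$. Then
\[
|e^{\pi(z-\zeta)S}|\,\gamma(z)^{1/2}=E(\zeta)\,\gamma(z-\bar S)^{1/2},
\]
and $|\zeta|^{-2}\log E(\zeta)\to\pi\big(\frac12-\re(\omega\eta^2)\big)$ as $\zeta\to\infty$ with $\zeta/|\zeta|\to\eta$. For $v\in[0,S]$ we have $|e^{\pi(z-\zeta)v}|\leq1+|e^{\pi(z-\zeta)S}|$. Consequently,
\begin{equation}\label{eq_mbound}
|m_\zeta(z)|\,\gamma(z)^{1/2}\leq C(1+|z|+|\zeta|)^C\big(\gamma(z)^{1/2}+E(\zeta)\,\gamma(z-\bar S)^{1/2}\big).
\end{equation}
Thus $|\psi_e(\zeta)|\leq C(1+|\zeta|)^C(1+E(\zeta))$, which proves the first claim.

For the second claim, evaluate the integral in $v$ by repeated integration by parts. This gives
\[
m_\zeta(z)=R(z,\zeta)\,e^{\pi(z-\zeta)S}+R_0(z,\zeta),
\]
where $R$ and $R_0$ are polynomials in $z$, $\zeta$ and $(z-\zeta)^{-1}$. We grade these by homogeneity in $(z,\zeta)$. The polynomial $b_k$ has degree $n-k$. When $-\partial_\zeta$ falls on the exponential, it produces the factor $\pi(S-\omega(z-\zeta))$; otherwise it lowers the degree. Modulo terms of degree at most $2n-2$, Taylor's formula and \eqref{eq_D} therefore give
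\begin{align*}
R&\equiv\frac{G(z-\zeta)}{\pi(z-\zeta)}\sum_{k=0}^nb_k(S)\,\pi^k\big(S-\omega(z-\zeta)\big)^k\\
&=\frac{G(z-\zeta)\,G^*(-\omega(z-\zeta))}{\pi(z-\zeta)}\equiv c_0\,(z-\zeta)^{2n-1},\qquad c_0\neq0 .
\end{align*}

Let $\eta\perp e$. As $f$ is broadband, there are points $z_j\to\infty$ with $z_j/|z_j|\to-\eta$ and $|z_j|^{1/2}|V_\varphi f(z_j)|\to\infty$. Let $\zeta_j$ be the mirror image of $z_j$. Then $\zeta_j/|\zeta_j|\to\eta$ and $|z_j-\zeta_j|\sim2|\zeta_j|$. On the disk $|z-z_j|\leq|\zeta_j|$, the term $R_0$ is polynomially bounded, and
\[
R(z,\zeta_j)=c_0(z_j-\zeta_j)^{2n-1}\Big(1+\mathcal O\Big(\frac{1+|z-z_j|}{|\zeta_j|}\Big)\Big).
\]
By \eqref{eq_mbound}, the complement of this disk contributes $\mathcal O(e^{-c|\zeta_j|^2}E(\zeta_j))$ to $\psi_e(\zeta_j)$. The reproducing formula $\int e^{\pi z\bar z_j}\bar F\gamma\ud A=\overline{F(z_j)}$ and the bound $\|f\|_*<\infty$ now yield
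\[
|\psi_e(\zeta_j)|=|c_0|\,|z_j-\zeta_j|^{2n-1}E(\zeta_j)\,\big(|V_\varphi f(z_j)|+\mathcal O(|\zeta_j|^{-1/2})\big).
\]
Hence $|\psi_e(\zeta_j)|\geq|\zeta_j|^{-2}E(\zeta_j)$ for large $j$, and $\ind\psi_e(\eta)\geq3\pi/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_exact}}
Primes refer to the triple $(\Omega',g',f')$, and we set $b_k=\Phi_k=0$ when $k$ exceeds the degree of $G$. Let $\Ro$ and $\Ro'$ be the unions of the rough arcs of the two boundaries. Let $\V$ be the finite set of all endpoints of arcs in either decomposition. Since the outputs agree,
\begin{equation}\label{eq_balance}
\Ca_\Ro-\Ca'_{\Ro'}=\sum_{e'}\Ca'_{e'}-\sum_e\Ca_e\qquad\text{near }\infty .
\end{equation}

\emph{Step 1: the rough arcs cancel.} Call $w\in(\Ro\cup\Ro')\setminus\V$ \emph{simple} if it lies in only one of $\Ro$ and $\Ro'$, or if these sets coincide near $w$. Near a simple point, $\Ro\cup\Ro'$ is a single rough Lipschitz graph. Its contribution to the left side of \eqref{eq_balance} has the form \eqref{eq_cauchy}, with densities $\Phi_k$, $-\Phi_k'$ or $\Phi_k\pm\Phi_k'$. Call the point \emph{active} if these entire functions are not all zero, and \emph{cancelled} otherwise. Both properties are relatively open. As $f,f'\neq0$, every point of $(\Ro\triangle\Ro')\setminus\V$ is active.

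Let $\Zc$ consist of $\V$ and the points of $\Ro\cup\Ro'$ that are not simple. This set is closed, and $\Zc\setminus\V\subset\Ro\cap\Ro'$. It contains no arc, because both boundaries coincide near an interior point of a common arc. So $\Zc$ is the union of a finite set and a closed nowhere dense subset of $\partial\Omega$. Since $\partial\Omega$ is a finite disjoint union of Jordan curves, $\C\setminus\Zc$ is connected.

Let $X$ be the union of $\Zc$ and the active points. It is compact, and the left side of \eqref{eq_balance} extends holomorphically to the unbounded component $O$ of $\C\setminus X$. Suppose that there is an active point. Then $\partial O$ contains one. Otherwise $\partial O\subset\Zc$, and connectedness would force $O=\C\setminus\Zc$, a set that contains the active points.

Choose a rectangle $U$ around an active point of $\partial O$, disjoint from $\V$, in which $X$ is a single rough graph $\Gamma$. One side $U^-$ of $\Gamma$ lies in $O$. Continue \eqref{eq_balance} along a path in $O$ from infinity to $U^-$. By \eqref{eq_log}, the resulting branch of the right side extends holomorphically to $U$. The contribution of $X\setminus U$ to the left side is holomorphic in $U$. Hence the contribution of $\Gamma$ extends from $U^-$ to $U$, contradicting Lemma \ref{lem_rough}.

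There are thus no active points. It follows that $\Ro=\Ro'$, that every point of $\Ro\setminus\V$ is cancelled, and that $\Ca_\Ro=\Ca'_{\Ro'}$.

\emph{Step 2: the edges agree.} The right side of \eqref{eq_balance} now vanishes, so $M_a=M_a'$ for all $a$. By Lemma \ref{lem_edge}, on any given line, the edges of $\Omega$ and those of $\Omega'$ have the same set of endpoints. The edges of a mask on one line are disjoint closed intervals, and are determined by this set. Hence $\partial\Omega=\partial\Omega'$. A point off the boundary belongs to the mask exactly when an odd number of boundary curves enclose it. So $\Omega=\Omega'$.

\emph{Step 3: the window and the input.} Suppose that $\Ro\neq\emptyset$. The orientations of the two boundaries agree, so cancellation means that $b_kA=b_k'A'$ for all $k$. The largest index with a non-zero term shows that $G$ and $G'$ have the same degree and that $A'$ is a constant multiple of $A$. The index $k=0$ then gives $g'=cg$, with $|c|=1$. Multiplying the window by $c$ does not change the filter, so we may take $g'=g$. Then $A'=A$, and the coefficient of $w^n$ gives $F'=F$.

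The last assertion of the theorem follows from Lemma \ref{lem_broad}. \qed

\subsection{Proof of Theorem \ref{thm_stable}}
Here the window is $\varphi$, so $DF=F$. We drop it from the notation. Suppose that (i) fails. Then there are $\Omega_j\in\mathcal P$ and $\|f_j\|_*\leq M_0$ such that
\[
|\Omega\triangle\Omega_j|>j\,\tau_j^{1/2-\varepsilon},\qquad\tau_j:=\|H_\Omega f-H_{\Omega_j}f_j\|_2 .
\]
In particular, $\tau_j\to0$. We pass to subsequences without comment.

\emph{Step 1: reduction to nearby polygons.} We may assume that $\Omega_j\to\Omega_\infty\in\mathcal P$, and that $F_j\to F_\infty$ locally uniformly, where $F_\infty$ obeys the same growth bound. The pairs $(\Omega,F)$ and $(\Omega_\infty,F_\infty)$ have the same functional \eqref{eq_Lambda}, and hence the same functions $M_a$. Consider the $2N$ pairs formed by a vertex of $\Omega$ and the line of an adjacent edge. By Lemma \ref{lem_edge}, each is also such a pair for $\Omega_\infty$, which has exactly $2N$ of them. So $\Omega_\infty=\Omega$. Then $F-F_\infty$ is orthogonal to all polynomials in $L^2(\Omega,\gamma)$, and $F_\infty=F$.

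Let $\delta=\delta_j\to0$ be the largest distance between corresponding vertices of $\Omega$ and $\Omega_j$. Since $0<|\Omega\triangle\Omega_j|\leq C\delta$, we have $\tau_j\leq\delta^{2+\varepsilon}$ for large $j$.

\emph{Step 2: linearization.} Divide the displacements of the vertices by $\delta$, interpolate them linearly along each edge, and let $v_j$ be the normal component of the resulting field. We may assume that the normalized displacements converge. The limit is non-zero at some vertex $a_0$. Let $v=\lim v_j$, $\mu_j=v_j\bar F_j\gamma$ and $\mu=v\bar F\gamma$. Then $\mu_j\to\mu$ in $C^1$ on each edge. Moving the vertices linearly from $\Omega$ to $\Omega_j$ and differentiating, we obtain
\[
\int_{\Omega_j}\phi\ud A-\int_\Omega\phi\ud A=\delta\int_{\partial\Omega}\phi\,v_j\ud s+\mathcal O(\delta^2\|\phi\|_{C^1}),
\]
where the norm is taken over the $\delta$-neighborhood of $\Omega$.

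Let $k=\lceil\log(1/\delta)\rceil$, and let $Q=Q_j$ be the Taylor polynomial of degree $k$ of $(F-F_j)/\delta$. By \eqref{eq_taylor}, $\|Q\|_\Fo\leq Ck/\delta$, and the remainder is $\mathcal O(\delta)$ on $\Omega$. We have
\[
\Big|\int_\Omega p\bar F\gamma\ud A-\int_{\Omega_j}p\bar F_j\gamma\ud A\Big|\leq\tau_j\|p\|_\Fo .
\]
Together with \eqref{eq_markov}, this shows that, for $\deg p\leq2k$,
\begin{equation}\label{eq_lin}
\int_\Omega p\,\bar Q\gamma\ud A=\int_{\partial\Omega}p\,\mu_j\ud s+\mathcal O\big(\delta k^4\|p\|_{L^2(\Omega)}+\delta^{1+\varepsilon}\|p\|_\Fo\big).
\end{equation}

\emph{Step 3: an outward vector field.} Let $W(w)=\prod_a(w-a)$, the product being over the vertices of $\Omega$. For a vertex $a$, let $\eta_a$ be the unit inner bisector, and put $y_a=(w-a)\bar\eta_a$. Near $a$, the polygon is the sector $|\arg y_a|\leq\theta_a$, where $0<\theta_a<\pi$ and $\theta_a\neq\pi/2$. On its two edges, $\nu=\pm i\eta_ae^{\pm i\theta_a}$. Fix a polynomial $s_a$ such that $s_a-1$ vanishes to second order at $a$, and $s_a$ vanishes to second order at the other vertices. For small $\ell>0$, define
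\[
B_\ell=\prod_a\frac{y_a}{y_a+\ell},\qquad r_1=-\sum_a\eta_a\,\frac{y_a}{y_a+\ell}\,s_a .
\]
Both functions are holomorphic near $\Omega$. From now on, $c$ and $C$ are independent of $j$ and $\ell$.

On $\Omega$ we have $|y_a+\ell|\asymp|y_a|+\ell$. Hence $c|W|\leq|B_\ell|\leq C$ and $|r_1|\leq C|B_\ell|$. On the two edges at $a$, a direct computation gives
\[
\re\Big(-\eta_a\frac{y_a}{y_a+\ell}\,\bar\nu\Big)=\sin\theta_a\,\Big|\frac{y_a}{y_a+\ell}\Big|^2 .
\]
So $\re(r_1\bar\nu)\geq c|B_\ell|^2-C|W|^2$ on $\partial\Omega$. There is a polynomial $r_2$, depending on $\ell$, with $|r_2-r_1|\leq|W|^2$ on $\Omega$. To find it, subtract a Hermite interpolant from $r_1$, divide by $W^2$, and apply Runge's theorem.

The unimodular function $W^2\bar\nu/|W|^2$ is continuous along the edges. Its one-sided limits at $a$ are a common constant times $e^{\pm i(\theta_a-\pi/2)}$, so they are not antipodal. By a partition of unity, there is a continuous function $s_0$ with $\re(s_0W^2\bar\nu)\geq2|W|^2$ on $\partial\Omega$. Fix an interior point $b$. Walsh's theorem gives a polynomial $s_1$ in $w$ and $(w-b)^{-1}$, independent of $\ell$, with $\re(s_1W^2\bar\nu)\geq|W|^2$. For a large constant $C_0$, the field $r=r_2+C_0W^2s_1$ therefore satisfies
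\begin{equation}\label{eq_field}
\re(r\bar\nu)\geq c|B_\ell|^2,\qquad|r|\leq C|B_\ell|\qquad\text{on }\partial\Omega .
\end{equation}

\emph{Step 4: the energy estimate.} Let
\[
\lambda=\lambda_j=1+\|WQ\|_{L^2(\Omega)},\qquad\beta=\|B_\ell Q\|_{L^2(\partial\Omega)} .
\]
Let $[s_1Q]_+$ be the polynomial obtained from $s_1Q$ by removing its principal part at $b$. The coefficients of that principal part are $\mathcal O(\lambda)$, by Cauchy's estimates. The polynomial $P=r_2Q+C_0W^2[s_1Q]_+$ vanishes at the vertices, and $P=rQ+\mathcal O(\lambda|W|^2)$ on $\partial\Omega$. By \eqref{eq_field} and \eqref{eq_carleman},
\[
\|P\|_{L^2(\Omega)}+\|P\|_{L^2(\partial\Omega)}\leq C(\beta+\lambda).
\]

Fix a polynomial $L$ with $L(a)=\bar a$ at all vertices, so that $|L-\bar w|\leq C|W|$ on $\Omega$. Put $p=P'-\pi LP$. Since $\partial(P\bar Q\gamma)=(P'-\pi\bar wP)\bar Q\gamma$, Green's formula gives
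\begin{equation}\label{eq_poho}
\frac12\int_{\partial\Omega}P\bar Q\,\bar\nu\gamma\ud s=\int_\Omega p\,\bar Q\gamma\ud A+\pi\int_\Omega(L-\bar w)P\bar Q\gamma\ud A .
\end{equation}
By \eqref{eq_field}, the real part of the left side is at least $c\beta^2-C\lambda\beta$. The last term is at most $C\lambda(\beta+\lambda)$ in modulus.

We estimate the remaining term by \eqref{eq_lin}. As $P$ vanishes at the vertices, integration by parts on each edge gives
\[
\Big|\int_{\partial\Omega}p\,\mu_j\ud s\Big|\leq C\int_{\partial\Omega}|P|\ud s\leq C(\beta+\lambda).
\]
By \eqref{eq_markov}, $\|p\|_{L^2(\Omega)}\leq Ck^4(\beta+\lambda)$. Moreover, $\|p\|_\Fo\leq k^{C_\ell}\|Q\|_\Fo\leq Ck^{C_\ell+1}/\delta$, with $C_\ell$ depending on $\ell$. For fixed $\ell$, the error term in \eqref{eq_lin} is thus $o(\beta+\lambda)$ as $j\to\infty$.

Altogether, $\beta^2\leq C\lambda(\beta+\lambda)$, so $\beta\leq C\lambda$. By \eqref{eq_carleman},
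\begin{equation}\label{eq_L4}
\|B_\ell Q_j\|_{L^4(\Omega)}\leq C\lambda_j\qquad\text{for }j\geq j(\ell),
\end{equation}
with $C$ independent of $\ell$.

\emph{Step 5: passage to the limit.} We may assume that $1/\lambda_j\to t$, and that $Q_j/\lambda_j\to h$ locally uniformly in the interior of $\Omega$. By \eqref{eq_L4}, the functions $WQ_j/\lambda_j$ are bounded in $L^4(\Omega)$, and so they converge in $L^2(\Omega)$. Hence
\begin{equation}\label{eq_normal}
t+\|Wh\|_{L^2(\Omega)}=1 .
\end{equation}
Fatou's lemma in \eqref{eq_L4}, first as $j\to\infty$ and then as $\ell\to0$, gives $h\in L^4(\Omega)$. Divide \eqref{eq_lin} by $\lambda_j$ and let $j\to\infty$. For every polynomial $p$ divisible by $W$, we get
\begin{equation}\label{eq_limit}
\int_\Omega p\,\bar h\gamma\ud A=t\int_{\partial\Omega}p\,\mu\ud s .
\end{equation}
By Runge's theorem, this extends to all $p$ that are holomorphic near $\Omega$ and vanish at the vertices.

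Write $y=y_{a_0}$ and $\theta=\theta_{a_0}$, and test \eqref{eq_limit} with $p_\ell=\ell\,y\,(y+\ell)^{-3}s_{a_0}$. Since $\|p_\ell\|_{L^{4/3}(\Omega)}=\mathcal O(\ell^{1/2})$, the left side tends to zero as $\ell\to0$. The integral of $u(u+1)^{-3}$ along either ray $\arg u=\pm\theta$ equals $1/2$. Therefore the right side tends to
\[
\frac t2\,\overline{F(a_0)}\,\gamma(a_0)\,\big(v_+e^{-i\theta}+v_-e^{i\theta}\big),
\]
where $v_\pm$ are the values of $v$ at $a_0$ on the two edges. These are real and not both zero. Also $\sin2\theta\neq0$ and $F(a_0)\neq0$. Hence $t=0$.

Finally, test \eqref{eq_limit} with $p=B_\ell Q_j/\lambda_j$. By \eqref{eq_L4}, these functions converge weakly in $L^4(\Omega)$ to $B_\ell h$. So $\int_\Omega B_\ell|h|^2\gamma\ud A=0$, and letting $\ell\to0$ gives $h=0$. This contradicts \eqref{eq_normal}, and proves (i).

\emph{Step 6: optimality.} Let $\tau=\delta^{2-\varepsilon}$, $k=\lceil\log(1/\delta)\rceil$ and $H=H_{\Omega_\delta}$. Define
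\[
u=(H+\tau)^{-1}(H_\Omega-H)f\in L^2(\R),\qquad f_\delta=f+u .
\]
Then $H_\Omega f-Hf_\delta=\tau u$. Put $\mathcal E=\langle(H+\tau)u,u\rangle$. By \eqref{eq_taylor}, and by \eqref{eq_markov} on $\Omega_\delta$,
\[
\max_{\Omega\cup\Omega_\delta}|\Ba u|\leq Ck^2\big(\|\Ba u\|_{L^2(\Omega_\delta)}+\delta\|u\|_2\big)\leq Ck^2\mathcal E^{1/2}.
\]
As $|\Omega\triangle\Omega_\delta|\leq C\delta$, it follows that
$\mathcal E=\langle(H_\Omega-H)f,u\rangle\leq C\delta k^2\mathcal E^{1/2}$. Hence
\[
\|u\|_2\leq(\mathcal E/\tau)^{1/2}\leq C\delta^{\varepsilon/2}k^2\to0,
\]
which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm_hull}}
We absorb $\sigma$ into the operator $T=\sigma H^g_\Omega$, and view $T$ as acting on $\Fo$. The observation is then a Gaussian vector $Y$ such that $\langle Y,h\rangle$ has variance $\|Th\|^2$.

Let $\Theta_j$ be the set of parameters for which $\Omega$ belongs to the first $j$ subfamilies of $\mathfrak M$, $\Omega\subset B_j(0)$, $1/j\leq\sigma\leq j$, $\deg G\leq j$, and some top-degree coefficient of $G$ has modulus at least $1/j$. These sets increase and exhaust all parameters. Since
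\[
\|H^g_\Omega-H^{g'}_{\Omega'}\|\leq|\Omega\triangle\Omega'|+2\|g-g'\|_2,
\]
the operators coming from $\Theta_j$ have polynomial covering numbers in operator norm.

Fix $j$, a closed ball $B$, and a polynomial $q$ with $|q|>16$ on $B$. Let $\mathcal T_1$ be the set of operators from $\Theta_j$ with $B\subset\Omega$, and $\mathcal T_0$ the set of those with $\max_\Omega|q|<1$. We construct a test between these sets, and may assume that both are non-empty. Constants depend only on $j$, $B$, $q$ and $\mathfrak M$. Here $n$ denotes a large integer.

\emph{Step 1: a separating subspace.} Let $B'$ be the ball concentric with $B$ with half its radius. Choose $\kappa$ such that $z^\kappa$ has top degree in $G$ and coefficient of modulus at least $1/j$. By \eqref{eq_D}, $\bar\partial^\kappa Dp$ is a constant multiple of $p$, and the constant is bounded away from zero. Averaging against a smooth radial bump and integrating by parts, we get $\max_{B'}|p|\leq C\|Dp\|_{L^2(B)}$.

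Consider $p=q^nr$, where $\deg r\leq\sqrt n$ and $\max_{B'}|r|=1$. Then $|r(w)|\leq(C(1+|w|))^{\sqrt n}$. Moreover, $|q|\leq2$ on a fixed neighborhood of $\{|q|\leq1\}\cap B_j(0)$. By \eqref{eq_Lambda} and Cauchy's estimates, for all $T_1\in\mathcal T_1$ and $T_0\in\mathcal T_0$,
\[
\langle T_1p,p\rangle\geq c\,256^n,\qquad\langle T_0p,p\rangle\leq C^{\sqrt n}\,4^n,\qquad\|p\|_\Fo^2\leq n^{C_1n}.
\]
Put $\tau=n^{-C_1n}$. For large $n$, the inequality $T_1\geq16^n(T_0+\tau)$ thus holds, in the sense of quadratic forms, on a subspace of dimension $m_0=\lceil\sqrt n\,\rceil$.

\emph{Step 2: a test for one pair.} The compact operator $J=T_1(T_0+\tau)^{-1}$ is similar to $(T_0+\tau)^{-1/2}T_1(T_0+\tau)^{-1/2}$. By the min-max principle, it has $m_0$ eigenvalues that are at least $16^n$. By Weyl's inequality, the product of its first $m_0$ singular values is at least $16^{nm_0}$. Each of them is at most $j/\tau$. So the number $m\leq m_0$ of those that are at least $4^n$ satisfies
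\[
m\geq c\sqrt n/\log n .
\]
Let $e_1,\dots,e_m$ be corresponding orthonormal right singular vectors, and put $u_i=(T_0+\tau)^{-1}e_i$. If $u=\sum c_iu_i$ with $\sum|c_i|^2=1$, then
\[
\|u\|\leq1/\tau,\qquad\|T_0u\|\leq1,\qquad\|T_1u\|\geq4^n .
\]

Let $\phi_{T_1,T_0}$ be the indicator of the event $\max_i|\langle Y,u_i\rangle|>2^n$. If the true operator satisfies $\|T-T_1\|\leq\tau$, then the vector $(\langle Y,u_i\rangle)_i$ has covariance at least $(4^n-1)^2$ times the identity. Bounding its density, we get
\[
\mathbb P(\phi_{T_1,T_0}=0)\leq\big(4^n(4^n-1)^{-2}\big)^m\leq2^{-nm}.
\]
If instead $\|T-T_0\|\leq\tau$, each coordinate has variance at most $4$, and $\mathbb P(\phi_{T_1,T_0}=1)\leq m\exp(-4^{n-1})$.

\emph{Step 3: the estimator.} Choose $\tau$-nets in $\mathcal T_1$ and $\mathcal T_0$ with at most $n^{Cn}$ elements. Let $\phi_n=\max_{T_1}\min_{T_0}\phi_{T_1,T_0}$, where the operators range over the nets. Since $m/\log n\to\infty$, the union bound shows that the error probabilities of $\phi_n$ are summable. By the Borel--Cantelli lemma, $\limsup_n\phi_n$ is almost surely $1$ on $\mathcal T_1$ and $0$ on $\mathcal T_0$. Take a further upper limit as $j\to\infty$. We obtain a test $\phi_{B,q}$ that, for all parameters, is almost surely $1$ if $B\subset\Omega$, and almost surely $0$ if $\max_\Omega|q|<1$.

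Call a polynomial $q$ with coefficients in $\mathbb Q+i\mathbb Q$ \emph{accepted} if $\phi_{B,q}=0$ for all rational balls $B$ on which $|q|>16$. Almost surely, every such $q$ with $\max_\Omega|q|<1$ is accepted. As $\Omega$ is the closure of its interior, almost surely no $q$ with $\max_\Omega|q|>16$ is accepted. For each $w\notin\Omega^*$, there is a rational $q$ with $\max_\Omega|q|<1$ and $|q(w)|>16$. Hence, almost surely,
\[
\Omega^*=\{w:\ |q(w)|\leq16\text{ for all accepted }q\}.
\]
The last assertion of the theorem is the case of a family with two elements. \qed

\subsection{Proof of Theorem \ref{thm_general}}
Write $A=H^g_\Omega$ and $B=H^g_{\Omega'}$, and suppose that the laws are not mutually singular. By Section \ref{sec_gauss}, $cB\leq A\leq CB$, and $A^2-B^2=ASB$ for a Hilbert--Schmidt operator $S$. We use the covariance property $H^g_{E+z}=\pi(z)H^g_E\pi(z)^*$.

(i) For small $z$ we have $\Omega'+z\subset\Omega$, and so $H^g_{\Omega+z}\leq CH^g_{\Omega'+z}\leq CA$. By iteration,
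\begin{equation}\label{eq_harnack}
H^g_{\Omega+z}\leq C_zA\qquad\text{for every }z\in\R^{2d}.
\end{equation}
In particular, $Af=0$ implies $V_gf\equiv0$. So $A$ and $B$ are injective.

Let $(f_i)$ and $(f_k')$ be orthonormal eigenbases of $A$ and $B$, with eigenvalues $\lambda_i$ and $\mu_k$. Put $X=A-B=H^g_{\Omega\setminus\Omega'}$. The identity $AX+XB=A^2-B^2=ASB$ gives
\[
\langle Xf_k',f_i\rangle=\sqrt{\lambda_i\mu_k}\cdot\frac{\sqrt{\lambda_i\mu_k}}{\lambda_i+\mu_k}\,\langle Sf_k',f_i\rangle .
\]
Thus $X=A^{1/2}S'B^{1/2}$, with $S'$ Hilbert--Schmidt. Since $B\leq A$, we can write $X=A^{1/2}KA^{1/2}$, with $K\geq0$ compact.

The set $\Omega\setminus\Omega'$ contains a ball $E$. By covariance and \eqref{eq_harnack}, for each $z$ there is a compact operator $K_z\geq0$ with $H^g_{E+z}\leq A^{1/2}K_zA^{1/2}$. Cover $\Omega$ with finitely many translates of $E$, and add these inequalities. We get $A\leq A^{1/2}K'A^{1/2}$, with $K'$ compact. As $A^{1/2}$ has dense range, $K'$ dominates the identity of $L^2(\R^d)$, which is impossible.

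(ii) After exchanging the masks if necessary, $\Omega$ contains a closed ball $E$ disjoint from the convex hull of $\Omega'$. Cover $\Omega'$ with finitely many translates $E+z_i$ centered at points of $\Omega'$. There are a unit vector $\theta$ and $\epsilon>0$ such that $z_i\cdot\theta\geq\epsilon$ for all $i$. Moreover,
\[
H^g_E\leq A\leq CB\leq C\sum_iH^g_{E+z_i}.
\]
Let $m(z)=\int_{E+z}|V_gg|^2$. Testing on $\pi(-z)g$ gives $m(z)\leq C_1\max_im(z+z_i)$. After $n$ iterations,
\[
m(z)\leq C_1^n\sup_{|y|\geq n\epsilon}m(z+y).
\]
The right side tends to zero, by the decay of $V_gg$. Hence $V_gg\equiv0$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop_disk}}
By \eqref{eq_Lambda}, the filter of the centered disk of radius $R$ is diagonal in the Hermite basis, with eigenvalues $\lambda_j(R)=\frac1{j!}\int_0^{\pi R^2}s^je^{-s}\ud s$; see \cite{Dau}. The eigenvalues for the annulus are $(1-\rho_j)\lambda_j(R)$, where
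\[
\rho_j=\lambda_j(r)/\lambda_j(R)<1,\qquad\rho_j\leq e^{\pi R^2}(r/R)^{2j+2}.
\]
The Feldman--H\'ajek criterion shows that the two laws are equivalent, and hence so are their finite powers. For broadband $f$, put $f'=f-\sum_j\rho_j\langle f,h_j\rangle h_j$. Then $H^\varphi_\Omega f'=H^\varphi_{\Omega'}f$. Since $f-f'$ is a Schwartz function, $f'$ is broadband. \qed

\begin{thebibliography}{99}
\bibitem{AD} L. D. Abreu and M. D\"orfler, An inverse problem for localization operators, \emph{Inverse Problems} 28 (2012), 115001.
\bibitem{AGR} L. D. Abreu, K. Gr\"ochenig and J. L. Romero, On accumulated spectrograms, \emph{Trans. Amer. Math. Soc.} 368 (2016), 3629--3649.
\bibitem{Bi} L. Birg\'e, Approximation dans les espaces m\'etriques et th\'eorie de l'estimation, \emph{Z. Wahrsch. Verw. Gebiete} 65 (1983), 181--237.
\bibitem{Bl} E. Bl{\aa}sten, Nonradiating sources and transmission eigenfunctions vanish at corners and edges, arXiv:1803.10917.
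\bibitem{BS} M. Bownik and D. Speegle, Linear independence of time-frequency translates of functions with faster than exponential decay, \emph{Bull. Lond. Math. Soc.} 45 (2013), 554--566.
\bibitem{CV} F. Cakoni and M. S. Vogelius, Singularities almost always scatter: regularity results for non-scattering inhomogeneities, arXiv:2104.05058.
\bibitem{Ca} T. Carleman, Zur Theorie der Minimalfl\"achen, \emph{Math. Z.} 9 (1921), 154--160.
\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.
\bibitem{Dau} I. Daubechies, Time-frequency localization operators: a geometric phase space approach, \emph{IEEE Trans. Inform. Theory} 34 (1988), 605--612.
\bibitem{Dav} P. J. Davis, Triangle formulas in the complex plane, \emph{Math. Comp.} 18 (1964), 569--577.
\bibitem{Do} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.} 17 (1966), 413--415.
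\bibitem{Du} R. M. Dudley, Central limit theorems for empirical measures, \emph{Ann. Probab.} 6 (1978), 899--929.
\bibitem{Gr} K. Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}, Birkh\"auser, 2001.
\bibitem{Ha} S. Halvdansson, Five ways to recover the symbol of a non-binary localization operator, arXiv:2301.11618.
\bibitem{MVKW} P. Milanfar, G. C. Verghese, W. C. Karl and A. S. Willsky, Reconstructing polygons from moments with connections to array processing, \emph{IEEE Trans. Signal Process.} 43 (1995), 432--443.
\bibitem{PW} G. E. Pfander and D. Walnut, Sampling and reconstruction of operators, arXiv:1503.00628.
\bibitem{Pu} M. Putinar, Superresolution of principal semi-algebraic sets, arXiv:2008.05595.
\bibitem{Ra} J. P. G. Ramos, Eigenfunctions, free boundaries, and time-frequency localization, arXiv:2607.21590.
\bibitem{RS} J. L. Romero and M. Speckbacher, Estimation of binary time-frequency masks from ambient noise, arXiv:2205.10205.
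\bibitem{Sa} M. Sakai, Regularity of a boundary having a Schwarz function, \emph{Acta Math.} 166 (1991), 263--297.
\bibitem{SS} M. Salo and H. Shahgholian, Free boundary methods and non-scattering phenomena, arXiv:2106.15154.
\bibitem{Si} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.
\bibitem{Wa} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, American Mathematical Society, 1935.
\bibitem{WB} D. Wang and G. J. Brown (eds.), \emph{Computational Auditory Scene Analysis}, Wiley--IEEE Press, 2006.
\end{thebibliography}

\end{document}
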